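# OPTIMAL AND ε-OPTIMAL HITTING TIMES FOR A RIGHT MARKOV PROCESS WITH A BOREL GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal stopping of a Borel right process with a nonnegative Borel gain, with no semicontinuity assumed. Either observations are free, or the gain is bounded and the expected discounted cost of observations is finite. We construct one set whose hitting time is optimal from every point at which the value is finite and attained. We also construct hitting times that are ε-optimal from all points of finite value at once. The error is absolute for a bounded or uniformly integrable gain, and relative for an arbitrary gain without cost. The proofs rest on a form of Hunt's approximation theorem that is uniform in the initial state.

**1.** Consider a Markov process $(x_t,\mathcal M_t,\mathbf P_x)$ in a space $E$, a finite gain $g\ge0$, and a cost $\varphi_t$ of observations up to time $t$. For a Markov time $\tau\le\infty$ put

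$$J_x(\tau)=\mathbf M_x[g(x_\tau)-\varphi_\tau],\qquad s(x)=\sup_\tau J_x(\tau).$$

Functions on $E$ are taken to vanish at $x_\infty$. We call $\tau$ **optimal at $x$** if $J_x(\tau)=s(x)<\infty$.

For a countable chain without cost, Dynkin's theorem [1] identifies $s$ with the least excessive majorant of $g$. It also says that the hitting time of $\{g\ge s-\varepsilon\}$ is ε-optimal at all points if $g$ is bounded, and that the hitting time of $\{g=s\}$ is optimal if $E$ is finite. In continuous time these rules can fail completely unless $g$ is upper semicontinuous along the paths.

We show that the sufficiency of hitting times does not depend on such regularity, provided the sets are chosen differently. The results are stated in § 4 and proved in §§ 5–9. Examples are given in § 10, and earlier work is discussed in § 11.

**2.** The process is a **Borel right process**. This means that $E$ is a Borel subset of a compact metric space, the operators $\mathbf P_tf(x)=\mathbf M_xf(x_t)$ preserve Borel measurability, and the process is right-continuous and strong Markov, with $\mathbf P_x\{x_0=x\}=1$. We assume neither quasi-left-continuity nor the existence of a reference measure. Killing is included by treating the cemetery as an absorbing state with $g=0$.

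We work on the space of all right-continuous paths, with shifts $\theta_t$ and natural filtration $\mathcal N_t$. Its usual augmentation is $\mathcal M_t$. The cost is adapted, nondecreasing and right-continuous, with $\varphi_0=0$ and, almost surely (a.s.), $\varphi_{t+v}=\varphi_t+\varphi_v\circ\theta_t$ for all $t,v$. Two cases are considered.

**Case I:** $\varphi=0$, and $g$ may be unbounded.

**Case II:** $g$ is bounded, and $\mathbf M_x\int_0^\infty e^{-t}\,d\varphi_t<\infty$ for every $x$.

Case II includes $\varphi_t=t$, for which the total expected cost is infinite. In the proofs for this case we divide $g$ and $\varphi$ by a constant so that $g\le1$.

**3.** A set $B$ is nearly Borel if, for each initial law, it lies between two Borel sets whose difference is a.s. never visited. For such a set put

$$\tau_B=\inf\{t\ge0:x_t\in B\},\quad T_B=\inf\{t>0:x_t\in B\},\quad h^m_B(x)=\mathbf M_xe^{-mT_B}.$$

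Its **fine closure** is $\overline B=\{x:\mathbf P_x\{\tau_B=0\}=1\}$. A nearly Borel set is **finely closed** if $\overline B=B$. A function $f:E\to[0,\infty]$ is **finely continuous** if it is nearly Borel and $f(x_t)$ is a.s. right-continuous. Let $\mathfrak F$ be the σ-algebra generated by the finely continuous functions. It contains the Borel sets and consists of nearly Borel sets. We need the following properties.

a) The set $\overline B$ is finely closed, and fine closure commutes with finite unions. Almost surely $T_{\overline B}=T_B$, and the process is in $\overline B$ at the times $\tau_B$ and $T_B$ when they are finite.

b) If $f\ge0$ is universally measurable and $e^{-mt}\mathbf P_tf\le f$ for all $t$, then $\hat f=\lim_{t\downarrow0}e^{-mt}\mathbf P_tf$ is finely continuous. In particular, the functions $h_B^m$ and $c_m(x)=\mathbf M_x\int_0^\infty e^{-mt}d\varphi_t$ are finely continuous for $m\ge1$.

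c) Suppose that $T_B=0$ and $\tau>0$ hold $\mathbf P_x$-a.s., where $\tau$ is a Markov time. Then there are Markov times $\sigma>0$ for which $\mathbf P_x\{\sigma<\tau,\ x_\sigma\in B\}$ is arbitrarily close to 1.

d) For $c<1$, the set $N=\overline B\cap\{h^1_B\le c\}$ is a.s. visited only finitely often in each bounded time interval.

Properties a) and b) are standard [2, 3], and c) follows from the optional section theorem [4]. To prove d), note that $N$ is finely closed and that $h^1_N\le c$ on $N$, by a). The iterates $T^1=T_N$, $T^{j+1}=T^j+T_N\circ\theta_{T^j}$ therefore satisfy $\mathbf M_xe^{-T^{j+1}}\le c^j$. Hence $T^j\to\infty$, and there are no visits to $N$ between consecutive iterates.

**4.** Put

$$w(x)=\lim_{N\to\infty}\ \sup_\tau\mathbf M_x(g-N)^+(x_\tau).$$

This quantity vanishes exactly when the variables $g(x_\tau)$ are uniformly $\mathbf P_x$-integrable. In particular, $w=0$ if $g$ is bounded.

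**Theorem 1.** *Let the process be a Borel right process, let $g\ge0$ be Borel or, more generally, $\mathfrak F$-measurable, and let Case I or Case II hold.*

**A.** *There is a finely closed set $\Gamma$ such that $\tau_\Gamma$ is optimal at every point at which some Markov time is optimal.*

**B.** *For every $\varepsilon>0$ there is a finely closed set $\Gamma$ such that*

$$J_x(\tau_\Gamma)\ge s(x)-\varepsilon-w(x)\quad\text{whenever } s(x)<\infty.$$

**C.** *In Case I, for every $\varepsilon>0$ there is a finely closed set $\Gamma$ such that*

$$J_x(\tau_\Gamma)\ge(1-\varepsilon)s(x)\quad\text{whenever } s(x)<\infty.$$

Thus the rules use only the present state. They need no clock, memory, randomization or knowledge of the starting point, and there is no exceptional null set of starting points. The sets are constructed by means of the following result.

**Theorem 2.** *For every Borel right process, every $A\in\mathfrak F$ and every $\delta>0$, there is a finely closed set $\Gamma\subseteq A$ such that*

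$$\mathbf P_x\{\tau_\Gamma>\tau_A+\delta\}\le\delta\quad\text{for all }x\in E.$$

At the time $\tau_A$ the process need not be in $A$. At the time $\tau_\Gamma$, if finite, it a.s. is.

**5.** We begin with two lemmas. The first provides a modulus of continuity that is itself finely continuous.

**Lemma 1.** *Let $f$ and $p\le1$ be finely continuous, with $f$ finite on $\{p>0\}$. There is a finely continuous $r\le p$ with $\{r>0\}=\{p>0\}$ such that, for $y$ in this set,*

$$\mathbf P_y\{|f(x_t)-f(y)|\le p(y)\text{ for all }t\le r(y)\}\ge1-p(y).$$

**Proof.** Enumerate the pairs $(I,m)$, where $I$ is a bounded open interval with rational ends and $m\ge1$ is an integer. For the $i$-th pair put

$$r_i=2^{-i}\min\Big\{\tfrac1m,\ \operatorname{dist}(f,\mathbb R\setminus I),\ \big(|I|-3h^m_{\{f\notin I\}}\big)^+,\ (p-|I|)^+\Big\},$$

where the distance is $0$ if $f=\infty$. The function $r=\sup_i r_i\le p$ is a uniform limit of finite maxima, so it is finely continuous.

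Let $p(y)>0$. Take $I\ni f(y)$ with $|I|<p(y)$. Then $h^m_{\{f\notin I\}}(y)\to0$ as $m\to\infty$, so $r(y)>0$.

The supremum defining $r(y)$ is therefore attained at some pair $(I,m)$. For this pair $r(y)\le1/m$, $f(y)\in I$ and $|I|<p(y)$. Moreover,

$$\mathbf P_y\{T_{\{f\notin I\}}\le1/m\}\le3h^m_{\{f\notin I\}}(y)<p(y).$$

This proves the lemma. ∎

The second lemma thins a countable family of sets until it is locally finite in the fine topology.

**Lemma 2.** *Let $B$ be the union of disjoint nearly Borel sets $B_1,B_2,\dots$, let $r$ be finely continuous with $0<r\le1$, and let $0<\delta<1$. There are nearly Borel sets $C_k\subseteq B_k$, with union $C$, such that:*

(α) *$\mathbf P_y\{\tau_C>r(y)\}\le\delta$ for all $y\in\overline B$;*

(β) *each point of $\overline C$ lies in at least one, and in only finitely many, of the sets $\overline{C_k}$.*

**Proof.** For a nearly Borel set $G$ put

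$$U(G)=\bigcup_{m\ge1}\{mr>2,\ h^m_G>1-\delta/2\}.$$

This set increases with $G$. Almost surely, a path that is in $U(G)$ at some time stays there for a further interval of time. For $y\in U(G)$ and the corresponding $m$,

$$\mathbf P_y\{T_G>r(y)/2\}\le\mathbf P_y\{T_G>1/m\}\le\frac{\delta/2}{1-e^{-1}}<\delta.\tag{1}$$

Define successively

$$C_k=B_k\setminus U(C_1\cup\dots\cup C_{k-1}).$$

Then $B\subseteq C\cup U(C)$, so $\overline B\subseteq\overline C\cup\overline{U(C)}$.

For $y\in\overline C$, assertion (α) is trivial. For $y\in\overline{U(C)}$, let $\sigma_j$ be the first nonnegative multiple of $2^{-j}$ at which the process is in $U(C)$. Then $\sigma_j\to0$ $\mathbf P_y$-a.s. By (1) and the Markov property,

$$\mathbf P_y\{\tau_C>\sigma_j+r(x_{\sigma_j})/2\}\le\delta.$$

Since $\sigma_j+r(x_{\sigma_j})/2\to r(y)/2$, Fatou's lemma gives (α).

For (β) it suffices to show that no point $z$ lies in the fine closures of all the tails $\bigcup_{j>k}C_j$. Such a point belongs to at most one $C_j$, so $T_C=0$ $\mathbf P_z$-a.s. Fix $m>2/r(z)$. Since $T_{C_1\cup\dots\cup C_k}\downarrow T_C$, we have $z\in U(C_1\cup\dots\cup C_k)$ for some $k$. The path from $z$ stays in this set for a positive time, and this set is disjoint from $\bigcup_{j>k}C_j$. This is a contradiction. ∎

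**6. Proof of Theorem 2.** Assume $\delta<1$. We can write $A=\Phi^{-1}(A')$, where $\Phi:E\to[0,1]^{\mathbb N}$ has finely continuous coordinates and $A'$ is Borel. Every Borel subset of a Polish space is the image of a closed set $Z\subseteq\mathbb N^{\mathbb N}$ under a continuous injection ([5], Theorem 13.7). Let $A'=\pi(Z)$ be such a representation. For $a\in\mathbb N^n$ put

$$A_a=\Phi^{-1}\big(\pi\{\alpha\in Z:\alpha|n=a\}\big).$$

Injective continuous images of closed subsets of $\mathbb N^{\mathbb N}$ are Borel ([5], Theorem 15.1). Hence, for each $n$, these sets form a partition of $A$ into members of $\mathfrak F$, and each partition refines the preceding one. Moreover,

$$\bigcap_n\overline{A_{\alpha|n}}\subseteq A\quad\text{for every }\alpha\in\mathbb N^{\mathbb N}.\tag{2}$$

Indeed, suppose $y$ lies in the intersection. Then $\alpha\in Z$, because $Z$ is closed. By fine continuity, $\Phi(y)$ lies in the ordinary closure of $\pi\{\beta\in Z:\beta|n=\alpha|n\}$ for every $n$. Thus $\Phi(y)=\pi(\alpha)\in A'$.

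Put $\delta_n=2^{-n}\delta/3$, $B_0=A$ and $q_0=\delta$. Suppose that $B_0\supseteq\dots\supseteq B_{n-1}$ and $q_{n-1}$ have been constructed, and write $h_k=h^1_{B_k}$. Apply Lemma 1 to each $h_k$, $k<n$, with $p=\delta_n/n$, and take a minimum. This gives a finely continuous $q_n$ with $0<q_n\le q_{n-1}/4$ such that, for all $y$,

$$\mathbf P_y\{|h_k(x_t)-h_k(y)|\le\delta_n\text{ for all }k<n,\ t\le q_n(y)\}\ge1-\delta_n.\tag{3}$$

Next apply Lemma 1 with $f=q_n$ and $p=\delta_nq_n$. This gives a finely continuous $r_n$ with $0<r_n\le q_n/2$ such that, for all $y$,

$$\mathbf P_y\{q_n(x_t)\le2q_n(y)\text{ for all }t\le r_n(y)\}\ge1-\delta_n.\tag{4}$$

Finally apply Lemma 2 to the sets $B_{n-1}\cap A_a$, $a\in\mathbb N^n$. We obtain $B_n\subseteq B_{n-1}$ such that the sets $B_n\cap A_a$ have property (β) and

$$\mathbf P_y\{\tau_{B_n}\le r_n(y)\}\ge1-\delta_n\quad\text{for }y\in\overline{B_{n-1}}.\tag{5}$$

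Let $\Gamma=\bigcap_n\overline{B_n}$. This set is finely closed. If $y\in\Gamma$, then by (β) the words $a\in\mathbb N^n$ with $y\in\overline{B_n\cap A_a}$ form a finite nonempty set for each $n$. Together they form a tree, which has an infinite branch by König's lemma. By (2), $y\in A$. Thus $\Gamma\subseteq A$.

It remains to show that $\Gamma$ is reached in time. By the strong Markov property at $\tau_A$, we may start from a point of $\overline A$. Put $\tau_n=\tau_{B_n}$, so that $\tau_0=0$. Apply (3)–(5) at the times $\tau_{n-1}$. With probability at least $1-3\sum\delta_n=1-\delta$, all the $\tau_n$ are finite and all the corresponding events occur for the shifted paths. On this event the numbers $Q_n=q_n(x_{\tau_{n-1}})$ satisfy

$$\tau_n-\tau_{n-1}\le Q_n/2,\qquad Q_{n+1}\le q_n(x_{\tau_n})/4\le Q_n/2.$$

Hence $\tau=\lim\tau_n$ satisfies $\tau-\tau_{n-1}\le Q_n$ for every $n$. In particular $\tau\le\delta$, and (3) gives $h_k(x_{\tau_n})\to h_k(x_\tau)$ for each $k$.

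We have $x_{\tau_n}\in\overline{B_k}$ for $n\ge k$. If the sequence $\tau_n$ is eventually constant, then $x_\tau\in\overline{B_k}$. Otherwise it takes infinitely many values in $[0,\delta]$, and 3, d) forces $h_k(x_\tau)=1$, which again gives $x_\tau\in\overline{B_k}$. Therefore $x_\tau\in\Gamma$ and $\tau_\Gamma\le\delta$. ∎

We shall use the theorem in the following form.

**Lemma 3.** *Let $A\in\mathfrak F$, and let $f,p$ be as in Lemma 1. There is a finely closed set $\Gamma$ with $\{p=0\}\subseteq\Gamma\subseteq A\cup\{p=0\}$ such that, for $y\in\overline A$ with $p(y)>0$,*

$$\mathbf P_y\{\tau_\Gamma\le p(y),\ |f(x_t)-f(y)|\le p(y)\text{ for all }t\le\tau_\Gamma\}\ge1-2p(y).\tag{6}$$

*The inequality remains true if $\Gamma$ is enlarged.*

**Proof.** Take $r$ from Lemma 1. For $j\ge1$, apply Theorem 2 with $\delta=2^{-j}$ to $A_j=A\cap\{2^{-j}\le r\le2^{1-j}\}$, obtaining $\Gamma_j$. Put $\Gamma=\{r=0\}\cup\bigcup_j\Gamma_j$.

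If $r(y)>0$, the path from $y$ stays for a positive time in $\{r>r(y)/2\}$, and this set meets only finitely many $A_j$. It follows that $\Gamma$ is finely closed. It also follows that if such a point $y$ lies in $\overline A$, then it lies in some $\overline{A_j}$. In that case $2^{-j}\le r(y)$, so $\mathbf P_y\{\tau_\Gamma>r(y)\}\le r(y)$. Together with Lemma 1 this gives (6). ∎

**7.** We now collect the properties of the value. Two standard operations on Markov times will be used.

*Splitting.* Under $\mathbf P_x$, any Markov times $\sigma,\tau$ may be taken to be stopping times of $\mathcal N_{t+}$. For $\sigma(\omega)<\infty$, let $\omega\otimes\omega'$ be the path that follows $\omega$ on $[0,\sigma(\omega))$ and then follows $\omega'$. Put

$$\tau^\omega(\omega')=(\tau(\omega\otimes\omega')-\sigma(\omega))^+.$$

This is a Markov time in $\omega'$, and it is $\mathcal N_{\sigma+}\otimes\mathcal N_\infty$-measurable in $(\omega,\omega')$. On $\{\sigma\le\tau,\ \sigma<\infty\}$ we have $\tau=\sigma+\tau^\omega(\theta_\sigma\omega)$. By the strong Markov property, on this event

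$$\mathbf M_x[g(x_\tau)-\varphi_\tau\mid\mathcal M_\sigma]=J_{x_\sigma}(\tau^\omega)-\varphi_\sigma.\tag{7}$$

*Coding.* For dyadic $q$, choose countable algebras that generate $\mathcal N_q$ and increase with $q$. Let $\sigma_1,\sigma_2,\dots$ list the times that take finitely many values, dyadic or infinite, and take each finite value $q$ on a set of the corresponding algebra. Every Markov time is a limit in $\mathbf P_y$-probability of such times. Hence it is $\mathbf P_y$-a.s. equal to one of the Markov times

$$\tau[a]=\liminf_n\sigma_{a_n},\qquad a\in\mathbb N^{\mathbb N}.$$

Given a finite measure $\mu$, we may replace $g$ by a Borel function and $\varphi$ by an $\mathcal N_\infty$-measurable process, without changing $g(x_t)$ and $\varphi_t$ outside a $\mathbf P_\mu$-null set. Therefore $J_y(\tau[a])$ and $\mathbf M_ye^{-m\tau[a]}$ are Borel in $(y,a)$ for $y$ in a Borel set of full $\mu$-measure. Recall that the projection of a Borel set is universally measurable, and that a universally measurable selection exists over it ([5], Theorems 21.10 and 18.1).

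a) *The function $s$ is universally measurable, and for every Markov time $\sigma$,*

$$\mathbf M_x[s(x_\sigma)-\varphi_\sigma]=\sup_{\tau\ge\sigma}J_x(\tau).\tag{8}$$

Measurability follows by coding and projection. The inequality $\ge$ follows from (7). For the converse, let $\mu$ be the law of $x_\sigma$ on $\{\sigma<\infty\}$. Select a Borel map $a(y)$ with $J_y(\tau[a(y)])\ge\min(s(y),N)-1/N$ for $\mu$-almost all $y$. Use the Markov time $\sigma+\tau[a(x_\sigma)]\circ\theta_\sigma$ and let $N\to\infty$.

b) *The function $u=\lim_{t\downarrow0}\mathbf P_ts$ is finely continuous, $u(x)=\sup_{\tau>0}J_x(\tau)$, and $s=\max(g,u)$. In particular, $s$ is $\mathfrak F$-measurable.*

We have $\mathbf M_x\varphi_t\to0$ as $t\downarrow0$, and

$$J_x(\tau\vee t)\ge\mathbf M_x[g(x_\tau);\tau\ge t]-\mathbf M_x\varphi_\tau-\mathbf M_x\varphi_t.$$

So (8) with $\sigma=t$ gives the existence of $u$ and the formula for it. The zero-one law gives $s=\max(g,u)$. Also $\mathbf P_ts(x)\le s(x)+\mathbf M_x\varphi_t$, whence $e^{-t}\mathbf P_t(s+c_1)\le s+c_1$. By 3, b), the functions $u+c_1$ and $c_1$ are finely continuous, and $c_1$ is finite.

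c) *For $s(x)<\infty$, the loss from waiting*

$$L_x(\sigma)=s(x)-\mathbf M_x[s(x_\sigma)-\varphi_\sigma]$$

*is nonnegative and nondecreasing in $\sigma$. Moreover, $s(x_\sigma)$ is integrable and*

$$s(x)-J_x(\sigma)=L_x(\sigma)+\mathbf M_x(s-g)(x_\sigma).\tag{9}$$

This follows at once from (8).

d) *Let $W$ be the set of points at which some a.s. positive Markov time is optimal. Suppose $\tau$ is optimal at $x$ and $\sigma$ is a Markov time. Then, $\mathbf P_x$-a.s. on $\{\sigma<\tau\}$, the time $\tau^\omega$ is optimal at $x_\sigma$, and $x_\sigma\in W$.*

Indeed, (7) and c) give

$$s(x)=J_x(\tau)\le\mathbf M_x[s(x_{\sigma\wedge\tau})-\varphi_{\sigma\wedge\tau}]\le s(x).$$

Equality forces $J_{x_\sigma}(\tau^\omega)=s(x_\sigma)<\infty$ a.s. on $\{\sigma<\tau\}$. Since this event belongs to $\mathcal M_\sigma$, we also have $\mathbf P_{x_\sigma}\{\tau^\omega>0\}=1$ a.s. on it.

e) *Put $F=s$ in Case I and $F=1$ in Case II, so that $\mathbf M_xF(x_\sigma)\le F(x)$. Let $\Gamma$ be finely closed and $D=\tau_\Gamma$. For $0<\lambda<1$ there is a universally measurable function $\Delta_\lambda$ on $\{s<\infty\}$ such that*

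$$0\le\Delta_\lambda\le2F/\lambda,\qquad\Delta_\lambda=s-g\ \text{ on }\Gamma,\qquad\lim_{\lambda\downarrow0}\Delta_\lambda(x)=s(x)-J_x(D),$$

*and, for every Markov time $\sigma\le D$,*

$$\Delta_\lambda(x)\le2L_x(\sigma)+\lambda F(x)+\mathbf M_x\Delta_\lambda(x_\sigma).\tag{10}$$

In Case I take $\Delta_\lambda(x)=s(x)-J_x(D)$ and use $D=\sigma+D\circ\theta_\sigma$. In Case II this difference might be infinite, so we put

$$V(x)=\mathbf M_x\big[e^{-\lambda\varphi_D}(1+\lambda g(x_D))\big],\qquad\Delta_\lambda=(1+\lambda s-V)^+/\lambda.$$

The first two properties are clear. The third holds because $(1-e^{-\lambda\varphi_D})/\lambda\uparrow\varphi_D$ as $\lambda\downarrow0$. By the strong Markov property and the inequalities $V\ge1+\lambda s-\lambda\Delta_\lambda$, $e^{-v}\ge1-v$ and $s\le1$,

$$\begin{aligned}V(x)&\ge\mathbf M_x\big[e^{-\lambda\varphi_\sigma}(1+\lambda s(x_\sigma))\big]-\lambda\mathbf M_x\Delta_\lambda(x_\sigma)\\&\ge1+\lambda s(x)-\lambda L_x(\sigma)-\lambda^2\mathbf M_x\varphi_\sigma-\lambda\mathbf M_x\Delta_\lambda(x_\sigma).\end{aligned}$$

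Since $\mathbf M_x\varphi_\sigma\le1+L_x(\sigma)$, this gives (10).

**8. Proof of Theorem 1, B and C.** Let $\varepsilon\le1/2$. Take $f=1$ for B and $f=s$ for C, and put

$$A=\{s<\infty,\ s-g\le\varepsilon f\},\qquad w_f(x)=\lim_N\sup_\tau\mathbf M_x(g-Nf)^+(x_\tau).$$

Thus $w_1=w$ and $w_s=0$. We first show that

$$L_x(\tau_A)\le w_f(x)\quad\text{if }s(x)<\infty.\tag{11}$$

Choose $\tau_k$ with $J_x(\tau_k)\to s(x)$. By (9), the three quantities

$$L_x(\tau_k\wedge\tau_A),\qquad\mathbf M_x(s-g)(x_{\tau_k}),\qquad\mathbf M_x[f(x_{\tau_k});\tau_k<\tau_A]$$

tend to zero. Since $s\le(s-g)+Nf+(g-Nf)^+$, it follows that

$$\limsup_k\mathbf M_x[s(x_{\tau_k});\tau_k<\tau_A]\le w_f(x).$$

Consequently,

$$s(x)\le\mathbf M_xs(x_{\tau_A})+w_f(x)-\liminf_k\mathbf M_x\varphi_{\tau_k\wedge\tau_A}.$$

In Case I this is (11). In Case II we have $f=1$, so $\mathbf P_x\{\tau_k<\tau_A\}\to0$, and Fatou's lemma gives (11).

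Now put

$$\kappa=\min(u,1),\qquad p=\frac{\kappa}{1+u}\,\sup_{m\ge1}\frac{(\varepsilon-3c_m)^+}{m},\qquad K=\{g>u+\varepsilon\kappa\}.$$

Here and in § 9, $m$ runs over the integers. The function $p$ is finely continuous, and $\kappa\le f$. Since $c_m\downarrow0$, we have $\{p>0\}=\{0<u<\infty\}$. If $m$ attains the supremum at $y$, then $p(y)\le1/m$, so

$$\mathbf M_y\varphi_{p(y)}\le3c_m(y)<\varepsilon.\tag{12}$$

Let $\Gamma'$ be given by Lemma 3 for $A$, $u$ and $p$. Put $\Gamma=\Gamma'\cup K$ and $D=\tau_\Gamma$. On $K$ and on $\{u=0\}$ we have $s=g$. Hence $\Gamma\subseteq A\cup\{s=\infty\}$.

The set $\Gamma$ is finely closed. Otherwise there is a point $y\in\overline K\setminus K$ with $0<u(y)<\infty$. By 3, c) there are Markov times $0<\sigma_j\le1/j$ with $\mathbf P_y\{x_{\sigma_j}\in K\}\to1$. Then 7, b) and Fatou's lemma give

$$u(y)\ge\liminf_j J_y(\sigma_j)\ge u(y)+\varepsilon\kappa(y),$$

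which is impossible.

Let $y\in\overline A\setminus\Gamma$. Then $p(y)>0$ and $s(y)\le u(y)+\varepsilon\kappa(y)$. By (6), with the functions on the right evaluated at $y$,

$$\mathbf M_y[s(x_D);D\le p(y)]\ge(1-2p)(u-p)\ge u-2\varepsilon\kappa\ge s-3\varepsilon f.\tag{13}$$

In Case I, (13) shows that $L_y(D)\le3\varepsilon f(y)$ on $\overline A\cap\{s<\infty\}$; on $\Gamma$ this loss is zero. Since $D\le\tau_A+D\circ\theta_{\tau_A}$, we obtain from 7, c) and (11) that

$$L_x(D)\le L_x(\tau_A)+3\varepsilon\mathbf M_xf(x_{\tau_A})\le w_f(x)+3\varepsilon f(x).$$

Also $x_D\in A$ a.s. on $\{D<\infty\}$. Hence (9) gives

$$s(x)-J_x(D)\le w_f(x)+4\varepsilon f(x).$$

In Case II put $\gamma=\sup\Delta_\lambda<\infty$. On $\Gamma$ we have $\Delta_\lambda\le\varepsilon$. For $y\in\overline A\setminus\Gamma$ take $\sigma=D\wedge p(y)$. Then $L_y(\sigma)\le4\varepsilon$ by (12) and (13), while $\mathbf P_y\{\sigma<D\}\le2p(y)\le1/2$. By (10),

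$$\Delta_\lambda\le9\varepsilon+\lambda+\gamma/2\quad\text{on }\overline A\cup\Gamma.$$

For arbitrary $x$ apply (10) with $\sigma=\tau_A\wedge D$. Here $L_x(\sigma)=0$ by (11), so $\gamma\le9\varepsilon+2\lambda+\gamma/2$. Thus $\Delta_\lambda\le18\varepsilon+4\lambda$. Letting $\lambda\downarrow0$ gives $s(x)-J_x(D)\le18\varepsilon$.

Replacing $\varepsilon$ by $\varepsilon/18$ completes the proof in both cases. ∎

**9. Proof of Theorem 1, A.** No loss is now permitted, so we first measure how long an optimal rule can wait. Put

$$\psi_m(x)=\inf\{\mathbf M_xe^{-m\tau}:\tau\text{ is optimal at }x\},$$

with $\psi_m(x)=1$ if there is no optimal time. This function is universally measurable, by coding and projection, since $s$ agrees $\mu$-almost everywhere with a Borel function for each $\mu$.

If $\tau$ is optimal at $x$, then 7, d) with $\sigma=t$, together with $\psi_m\le1$, gives $\mathbf M_xe^{-m\tau}\ge e^{-mt}\mathbf P_t\psi_m(x)$. Hence $e^{-mt}\mathbf P_t\psi_m\le\psi_m$ everywhere, and $\hat\psi_m\le\psi_m$ is finely continuous by 3, b). The monotone function $t\mapsto e^{-mt}\mathbf P_t\psi_m(y)$ has right limits $e^{-mt}\mathbf P_t\hat\psi_m(y)$. Therefore, for each $y$ and all but countably many $t$,

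$$\psi_m(x_t)=\hat\psi_m(x_t)\quad\mathbf P_y\text{-a.s.}\tag{14}$$

Put $\eta=1/10$ and

$$A=\{g=s\},\qquad p=\frac{\min(u,1)}{1+u}\,\sup_{m\ge1}\frac{(\eta-\hat\psi_m)^+}{m}.$$

Let $\Gamma'$ be given by Lemma 3 for $A$, $u$ and $p$. We shall prove that the finely closed set

$$\Gamma=\Gamma'\cup\overline{\{g>u\}}$$

has the required property. Write $D=\tau_\Gamma$.

First we show that $W\cap\Gamma\subseteq A$. On $W$ we have $g\le s=u<\infty$. If a point of $W$ belonged to $\overline{\{g>u\}}$, then by 3, c) the process would, with positive probability, be in $\{g>u\}$ at a Markov time strictly before an optimal time. This contradicts 7, d). Next, $\hat\psi_m\le\psi_m\to0$ on $W$. So a point of $W$ with $p=0$ has $u=0$, and hence $g=s=0$. Since $\Gamma'\subseteq A\cup\{p=0\}$, the inclusion follows.

Fix $\lambda$, take $F$ and $\Delta_\lambda$ from 7, e), and put

$$\gamma=\sup\{\Delta_\lambda(y)/F(y):y\in A\setminus\Gamma\}\le2/\lambda,$$

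with $\gamma=0$ if the set is empty. Outside $\Gamma$ we have $0<s=u<\infty$, so the ratio is defined.

Let $\tau$ be optimal at a point $z$, and let $\sigma=\tau\wedge D$. Then $L_z(\sigma)=0$. Also $x_\sigma\in A$ a.s. on $\{\sigma<\infty\}$. When $\sigma=\tau$ this follows from (9), and when $D<\tau$ it follows from $x_D\in W\cap\Gamma$. Since $\Delta_\lambda=0$ on $A\cap\Gamma$, inequality (10) gives

$$\begin{aligned}\Delta_\lambda(z)&\le\lambda F(z)+\gamma\mathbf M_z[F(x_\sigma);\tau<D]\\&\le(\lambda+\gamma)F(z)-\gamma\mathbf M_z[F(x_D);D\le\tau].\end{aligned}\tag{15}$$

We use the last term to bound $\gamma$. Fix $y\in A\setminus\Gamma$, and let $m$ attain the supremum in $p(y)$. Then $\hat\psi_m(y)<\eta$ and $p(y)\le\min(\eta,1/m,u(y)/2)$. By (6), the event

$$G=\{D\le1/m,\ F(x_D)\ge F(y)/2\}$$

satisfies $\mathbf P_y(G)\ge1-2\eta$. At any point $z$ with $\psi_m(z)<\eta$ there is an optimal $\tau$ with $\mathbf P_z\{\tau<1/m\}\le3\eta$. For such $z$, (15) yields

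$$\Delta_\lambda(z)\le(\lambda+\gamma)F(z)-\tfrac12\gamma F(y)\,\big(\mathbf P_z(G)-3\eta\big).\tag{16}$$

Let $t\downarrow0$ through values for which (14) holds, and put $H_t=\{t<D,\ \psi_m(x_t)<\eta\}$. Since $\Gamma$ is finely closed and $\hat\psi_m$ is finely continuous, $\mathbf P_y(H_t)\to1$. By Fatou's lemma, $\liminf\mathbf M_y[F(x_t);H_t]\ge F(y)$; in Case I we use here that $F\ge u$ and $F(y)=u(y)$. Consequently,

$$\mathbf M_y[\Delta_\lambda(x_{t\wedge D});H_t^c]\le\frac2\lambda\big(F(y)-\mathbf M_y[F(x_t);H_t]\big)\to0.$$

Moreover, $L_y(t\wedge D)\le L_y(t)\to s(y)-u(y)=0$. On $\{t<D\}$ the event $G$ implies $\theta_t^{-1}G$, so

$$\mathbf M_y[\mathbf P_{x_t}(G);H_t]\ge\mathbf P_y(G\cap H_t).$$

Apply (10) at $y$ with $\sigma=t\wedge D$, use (16) at $z=x_t$ on $H_t$, and pass to the limit. We get

$$\Delta_\lambda(y)\le\Big(2\lambda+\gamma-\frac\gamma2(1-5\eta)\Big)F(y)=\Big(2\lambda+\frac34\gamma\Big)F(y).$$

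Taking the supremum over $y$ gives $\gamma\le8\lambda$. By (15), $\Delta_\lambda(z)\le9\lambda F(z)$ at every point $z$ at which an optimal time exists. The set $\Gamma$ does not depend on $\lambda$. Letting $\lambda\downarrow0$, we obtain $J_z(D)=s(z)$. ∎

**10.** The following examples show which features of Theorem 1 are unavoidable. In all of them $\varphi=0$, and discrete states have holding times of rate 1.

a) *The sets $\{g\ge s-\varepsilon\}$ do not suffice, even for lower semicontinuous $g$.* For the Wiener process on the line, let $g$ be the indicator of $(0,1)$. Then $s=1$, and for $0\le\varepsilon<1$ the set in question is $(0,1)$. Its hitting time gains nothing from outside the interval, whereas the hitting time of $\{1/2\}$ is optimal everywhere.

b) *Finely closed sets cannot be replaced by closed sets.* For the planar Wiener process, let $g=1$ at the rational points of an open disc, $g=0$ at its other points, and $g=1/2$ outside it. Then $s=1$ at those rational points and $s=1/2$ elsewhere. A closed set with error less than $1/2$ everywhere must contain the rational points of the disc, and hence the whole disc. At the other points of the disc its error is then $1/2$.

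c) *One set need not serve for both A and B.* Let a particle move along $[0,\infty)$ at unit speed and jump at rate 1 to the first state of a chain $b_1\to b_2\to\cdots$. Put $g(0)=0$, $g=1$ on $(0,\infty)$, and $g(b_k)=1-1/k$. Then $s=1$, and at $x>0$ only immediate stopping is optimal. A set as in A is therefore hit at once from $0$ as well, and the gain there is zero.

d) *The term $w$ cannot be omitted from B* (compare Blackwell [6]). From $n\ge1$ let the process pass to $n+1$ or die, each with probability $1/2$, and let $g(n)=2^n-1$. Then $s(n)=2^n$. A set containing $n$ loses 1 at $n$, and a set containing no $n$ gains nothing.

e) *Assertion C has no uniform analogue at points of infinite value.* From $a_n$ let the process pass to $b_1$ with probability $1/n$ and die otherwise, and let $b_1\to b_2\to\cdots$. Put $g(a_n)=0$ and $g(b_k)=k$. Then $s(a_n)=\infty$, but $J_{a_n}(\tau_\Gamma)\to0$ for every fixed $\Gamma$.

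**11.** The part of Dynkin's theorem that describes the value was extended to measurable gains by Mertens [7]; see also El Karoui [8] and El Karoui, Lepeltier and Millet [9]. Properties 7, a)–d) belong to this theory and are proved here only for completeness. Lange and Ralph [10] recently weakened the lower semicontinuity condition under which the value is the least excessive majorant.

The earlier results on stopping rules known to me use the sets $\{g\ge s-\varepsilon\}$, $\{g\ge(1-\varepsilon)s\}$ or $\{g=s\}$, and require regularity of the gain. Shiryaev [11] assumes fine continuity. Maingueneau [12] and El Karoui [8] assume upper semicontinuity from the right along paths, and Kobylanski and Quenez [13] assume it in expectation. Inequality (11) is a variant of the basic lemma of these works and of [1]. Lamberton and Zervos [14] characterize the value for Borel gains of one-dimensional diffusions, but obtain their stopping rules for upper semicontinuous gains. The new content of Theorem 1 is that both exact and uniformly approximate optimality are achieved by hitting times with no such regularity, for every Borel right process. Some hypothesis on the process is needed: Taylor [15] gave a Markov stopping problem with a bounded continuous gain in which no entry time is ε-optimal.

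For countable chains, assertion C is a case of Ornstein's theorem on stationary strategies [16]. That theorem does not extend uniformly to Borel gambling problems, as Blackwell and Ramakrishnan showed [17]. The rule in Lemma 2, that nothing is added where the earlier choices already suffice, is modelled on Ornstein's argument.

Hunt's approximation theorem ([2], Ch. I, § 10) approximates $\tau_A$ by hitting times of compact subsets of $A$ that depend on the initial law. Theorem 2 removes this dependence, with finely closed sets in place of compact ones. The use of a tree of partitions in its proof comes from the proof of Choquet's capacitability theorem.

## CITED LITERATURE

1. E. B. Dynkin, *Dokl. Akad. Nauk SSSR*, **150**, 238 (1963).
2. R. M. Blumenthal, R. K. Getoor, *Markov Processes and Potential Theory*, New York, 1968.
3. M. Sharpe, *General Theory of Markov Processes*, Boston, 1988.
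4. C. Dellacherie, P.-A. Meyer, *Probabilities and Potential*, Amsterdam, 1978.
5. A. S. Kechris, *Classical Descriptive Set Theory*, New York, 1995.
6. D. Blackwell, *Proc. Fifth Berkeley Sympos. Math. Statist. Probab.*, **1**, 415 (1967).
7. J.-F. Mertens, *Z. Wahrsch. Verw. Gebiete*, **26**, 119 (1973).
8. N. El Karoui, *Lecture Notes in Math.*, **876**, 73 (1981).
9. N. El Karoui, J.-P. Lepeltier, A. Millet, *Probab. Math. Statist.*, **13**, 97 (1992).
10. R.-J. Lange, D. Ralph, *Poisson optimal stopping and its high-intensity limit*, arXiv:2612.14872 (2026).
11. A. N. Shiryaev, *Optimal Stopping Rules*, New York, 1978.
12. M. A. Maingueneau, *Lecture Notes in Math.*, **649**, 457 (1978).
13. M. Kobylanski, M.-C. Quenez, *Electron. J. Probab.*, **17**, no. 72 (2012).
14. D. Lamberton, M. Zervos, *Electron. J. Probab.*, **18**, no. 34 (2013).
15. H. M. Taylor, *Ann. Math. Statist.*, **41**, 2105 (1970).
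16. D. Ornstein, *Proc. Amer. Math. Soc.*, **20**, 563 (1969).
17. D. Blackwell, S. Ramakrishnan, *Proc. Amer. Math. Soc.*, **102**, 1024 (1988).
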